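\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Phit}{\Phi_{\mathrm{temp}}}
\newcommand{\Phim}{\Phi_{\mathrm{mem}}}
\newcommand{\Phis}{\Phi_{\mathrm{sel}}}

\begin{document}

\title{A Short Proof of the Coding Theorem for\\ Universal Clustering via Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\ell$ objects are to be grouped by class from the answers of crowd workers whose response channel is unknown and has memory. Raman and Varshney showed that, for a crowd of fixed quality, the number of answers needed per object is of order $\log \ell$. We give a short, self-contained proof of this coding theorem. Achievability follows, for their decoder and under a weaker sample size condition, from Markov's inequality applied to a likelihood ratio. One application of the Cauchy--Schwarz inequality gives the converse for all three of their worker models. The proof also closes, up to logarithmic factors, the gap they left in the dependence on memory quality. We recover their bound for the unified worker model when the decoder knows which of the two qualities is larger, or when every class occurs, and we show that some such proviso is necessary.
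\end{abstract}

\section{Introduction}

An employer who hires a crowd to sort objects seldom knows how the workers err. Clustering may still be possible, for two reasons. Objects of different classes may draw differently distributed answers, and a worker's answer may depend on what she said about the previous object of the same class. Raman and Varshney \cite{RV2016,RV2017} measure these effects by a \emph{distance quality} $\theta_d$ and a \emph{memory quality} $\theta_m$, and exploit them with decoders that do not know the channel.

Their central result is the coding theorem for workers with memory \cite[Theorems 6 and 7]{RV2016}, which they extend to a unified model with both effects \cite[Theorems 8 and 9]{RV2016}. This paper shows that each direction of the theorem is a moment bound for a likelihood ratio.

\subsection{Prior Work}

The achievability proof in \cite{RV2016} estimates every relevant mutual information accurately. It uses two concentration bounds. One comes from McDiarmid's inequality and the bias of the plug-in entropy estimator, and the other from Sanov's theorem, Pinsker's inequality and the continuity of entropy. The converse is proved separately for three worker models, using the generalized Fano inequality, Kailath's bound, a reverse Pinsker inequality and an appendix of divergence computations. We know of no later simplification.

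Bhattacharyya, Gayen, Price and Vinodchandran \cite{BGPV2021} showed that empirical mutual informations can be compared with far fewer samples than are needed to estimate them. Their conditional independence test has a cost nearly linear in the inverse information gap; see also \cite{SST2025}. The rate in Corollary~\ref{cor:mem} is an instance of this phenomenon, although we do not use their test.

Our techniques are classical. Applying Markov's inequality to a power of a likelihood ratio, with a union bound over candidate densities, goes back to Barron and Cover \cite{BC1991} and was developed in \cite{Zhang2006,GM2020}. Inequality \eqref{eq:pointwise} is a form of the known comparison between Kullback--Leibler and Hellinger-type divergences for bounded ratios \cite{BM1998,GM2020}. The converse combines the one-coordinate changes of Assouad's method \cite{Yu1997} with the Cauchy--Schwarz step behind $\chi^2$ versions of Fano's inequality \cite{GMS2020}.

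\subsection{Main Contributions}

We keep the decoder of \cite{RV2016} for workers with memory, including its random reorderings, and replace the statistical analysis.

For achievability, it is enough that no rival predictor of a response does much better on the sample, relative to the true channel, than it does on average. This one-sided statement (Lemma~\ref{lem:key}) needs only the inequalities of Markov and Gibbs. No entropy has to be estimated. It yields Theorem~\ref{thm:mem}, which contains \cite[Theorem 6]{RV2016}.

For the converse, changing one label changes at most three factors of a worker's likelihood. This gives a single inequality (Theorem~\ref{thm:conv}), from which the lower bounds of \cite[Theorems 4, 7 and 9]{RV2016} follow jointly in all parameters.

Two statements in \cite{RV2016} need care. The printed formula for $\theta_m$ is never positive, so we use the gap on which the proofs there rely (Section~\ref{sec:quality}). With that gap, \cite[Theorem 8]{RV2016} cannot hold without a proviso, for any decoder. We prove it with a proviso in Theorem~\ref{thm:unified} and give the counterexample in the Appendix. As in the unified model of \cite{RV2016}, we measure distance by total variation; we do not revisit other $f$-divergences.

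\section{Model}

\subsection{System}

There are $\ell\ge3$ objects with unknown labels in $[\tau]=\{1,\dots,\tau\}$, where $\tau\ge2$ is a constant. Responses lie in an alphabet of size $m=\tau+1$. In one \emph{pass}, the objects are put in some order and shown in that order to $n$ independently drawn workers, each of whom answers once for each object. A scheme with $k$ passes has \emph{cost} $kn$.

\subsection{Universal Clustering Performance}

Let $P^*$ be the partition of the objects by class. We write $P\succeq P^*$ if each class lies within a block of $P$. A decoder is \emph{universal} if it uses neither the response channel nor the prior, and $P_e$ is the probability that its output differs from $P^*$. An upper bound on $P_e$ that holds for every labeling holds for every prior.

Logarithms are natural. For a target error $\epsilon\in(0,1)$ put $L=\ln(\ell/\epsilon)$. Implied constants may depend on $\tau$ and on the tuning constants $c_1,\alpha$ below.

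\subsection{Workers}

Within a pass, $i$ and $j$ denote positions, $t_i$ is the class at position $i$, and $(Y_1,\dots,Y_\ell)$ is the response vector of a randomly drawn worker. The \emph{parent} $p(i)$ of $i\ge2$ is the latest earlier position of class $t_i$, or $i-1$ if there is none. \emph{Workers with memory} satisfy
\begin{equation}\label{eq:markov}
\Pr[Y_i=y\mid Y_1,\dots,Y_{i-1}]=W_{i,p(i),t_i}(y\mid Y_{i-1},Y_{p(i)})
\end{equation}
for unknown kernels $W$, with the law of $Y_1$ determined by $t_1$. As in \cite[Section IV-A]{RV2016}, this is a condition on the law averaged over the pool. The \emph{unified model} requires in addition that
\begin{equation}\label{eq:marginal}
Y_i\sim Q_{t_i}
\end{equation}
for unknown distributions $Q_1,\dots,Q_\tau$. \emph{Temporary workers} are the special case of independent responses.

\section{Temporary Workers}

\begin{defn}[Distance Quality]
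With $\delta(q,q')=\max_A\,(q(A)-q'(A))$, let $\theta_d=\min_{t\ne t'}\delta(Q_t,Q_{t'})$.
\end{defn}

Let $\hat q_i$ be the empirical distribution of the $n$ responses at position $i$. Given a threshold $\gamma>0$, the decoder $\Phit$ joins $i$ and $j$ when $\delta(\hat q_i,\hat q_j)\le\gamma$ and returns the connected components. This is the graph of \cite[Algorithm 1]{RV2016}, without the search for cliques.

\begin{lemma}\label{lem:temp}
Assume \eqref{eq:marginal}. Outside an event of probability at most $E_d=\ell\,2^m e^{-n\gamma^2/2}$, the output of $\Phit$ is $\succeq P^*$, and it equals $P^*$ if $\theta_d>2\gamma$.
\end{lemma}
\begin{IEEEproof}
By Hoeffding's inequality \cite{Hoeffding1963}, the frequency of an event in $n$ independent trials exceeds its probability by more than $\gamma/2$ with probability at most $e^{-n\gamma^2/2}$. A union bound over $i$ and $A$ gives $\delta(\hat q_i,Q_{t_i})\le\gamma/2$ for all $i$. Empirical distributions are then at most $\gamma$ apart within a class, and at least $\theta_d-\gamma$ apart across classes.
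\end{IEEEproof}

\section{Workers with Memory}

\subsection{Task Difficulty for Worker Pool}\label{sec:quality}

For $j<i$ let $I_{ij}=I(Y_i;Y_{i-1},Y_j)$ and
\[
\Delta_{ij}=I_{i,p(i)}-I_{ij}=H(Y_i\mid Y_{i-1},Y_j)-H(Y_i\mid Y_{i-1},Y_{p(i)}).
\]
By \eqref{eq:markov}, the last entropy equals $H(Y_i\mid Y_1,\dots,Y_{i-1})$, so $\Delta_{ij}\ge0$.

\begin{defn}[Memory Quality]\label{def:mem}
Let $\theta_m=\frac12\min\Delta_{ij}$, where the minimum is over all class sequences and all $i,j$ with $p(i)<j<i$.
\end{defn}

In \cite[Definition 9]{RV2016}, the parent's information is minimized and the competitors' information is maximized separately over all positions. Read literally, the difference is never positive, because the first position has no parent. The proofs there use a gap between the parent and its competitors at the same position \cite[Lemma 3]{RV2016}. Definition~\ref{def:mem} asks for that gap only against competitors later than the parent. It is never smaller than the printed quantity.

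\subsection{Information Clustering Algorithm}

A hat denotes a quantity computed from the empirical distribution of the $n$ response vectors of one pass. Algorithm~\ref{alg:mem} restates \cite[Algorithms 2 and 3]{RV2016}; the backward sweep used there amounts to step~4.

\begin{algorithm}[ht]
\caption{The decoder $\Phim$ with threshold $\gamma$ and $k$ passes}
\label{alg:mem}
\begin{algorithmic}[1]
\FOR{$r=1$ \TO $k$}
\STATE Run a pass in a fresh, uniformly random order.
\STATE For $i\ge2$, let $\eta_i$ be the largest $j<i$ with $\hat I_{ij}\ge\max_{j'<i}\hat I_{ij'}-\gamma$.
\STATE Join each $j$ to the largest $i$ with $\eta_i=j$, if there is one.
\STATE Let $P_r$ be the partition of the objects into connected components.
\ENDFOR
\STATE Return the common refinement of $P_1,\dots,P_k$.
\end{algorithmic}
\end{algorithm}

We first record what a pass achieves when it finds the parents. This observation is from \cite{RV2016}.

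\begin{lemma}\label{lem:order}
Join each position $j$ to the largest $i$ with $p(i)=j$, if there is one, and let $P$ be the partition into components. Then $P\succeq P^*$. For a uniformly random order, $\Pr[P\ne P^*]\le\tau(\tau-1)/\ell$.
\end{lemma}
\begin{IEEEproof}
If $p(i)=j$, then $i$ is the next member of the class of $j$, or $i=j+1$ is the first member of its own class. Hence consecutive members of a class are joined, and a wrong edge arises only if one class ends immediately before another begins.

Fix an ordered pair of nonempty classes, of sizes $u$ and $w$. The $u$th and $(u+1)$th of the positions they occupy are adjacent with probability $\binom{\ell-1}{u+w-1}/\binom{\ell}{u+w}=(u+w)/\ell$. Given these positions, the first class takes the first $u$ of them with probability $1/\binom{u+w}{u}\le1/(u+w)$. So each pair contributes at most $1/\ell$.
\end{IEEEproof}

\subsection{Consistency of Universal Clustering}

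The next lemma is the whole statistical argument. It says that half of each gap survives sampling, up to the threshold.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:markov}. Let $0<\gamma\le1$ and $M=\lceil3m/\gamma\rceil$. For any order and any $j<i$,
\[
\Pr\left[\hat\Delta_{ij}\le\tfrac12\Delta_{ij}-\gamma\right]\le M^{m^3}\exp\left(-\frac{n\gamma}{6\ln M}\right).
\]
\end{lemma}
\begin{IEEEproof}
Put $s=1/(3\ln M)$. Then
\begin{equation}\label{eq:pointwise}
v^s\le1+\tfrac s2\,(v-1+\ln v)\qquad\text{for } v\ge1/M.
\end{equation}
Indeed, the right side minus the left vanishes at $v=1$ and has derivative $(s/v)h(v)$, where $h(v)=(1+v)/2-v^s$. The function $h$ is convex, with $h(1/M)\le2/3-e^{-1/3}<0=h(1)$. So $h\le0$ on $[1/M,1]$ and $h\ge0$ on $[1,\infty)$.

Call $V(y\mid y',y'')$ a \emph{predictor} if its values lie in $\{1/M,2/M,\dots,1\}$ and its sums over $y$ are at most one. There are at most $M^{m^3}$ predictors. Fix one, let $W$ be the kernel in \eqref{eq:markov}, and set
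\[
v=\frac{V(Y_i\mid Y_{i-1},Y_j)}{W(Y_i\mid Y_{i-1},Y_{p(i)})}\ge\frac1M .
\]
Conditioning on $Y_1,\dots,Y_{i-1}$ gives $\E v\le1$. Gibbs' inequality, $\E\ln V(X\mid Z)\le-H(X\mid Z)$, gives $\E\ln v\le-\Delta_{ij}$. Hence $\E v^s\le e^{-s\Delta_{ij}/2}$ by \eqref{eq:pointwise}. Markov's inequality, applied to the product of $v^s$ over the $n$ workers, yields
\begin{equation}\label{eq:tail}
\Pr\left[\hat\E\ln v\ge\tfrac12(\gamma-\Delta_{ij})\right]\le e^{-ns\gamma/2}.
\end{equation}

Now let $\hat V$ be the empirical conditional distribution of $Y_i$ given $(Y_{i-1},Y_j)$, chosen arbitrarily on unseen pairs. Then $V=(\lfloor(M-m)\hat V\rfloor+1)/M$ is a predictor, and $V\ge(1-\gamma/3)\hat V\ge e^{-\gamma/2}\hat V$. For this $V$, Gibbs' inequality for $W$ under the empirical distribution gives
\[
\hat\E\ln v\ge-\hat H(Y_i\mid Y_{i-1},Y_j)-\tfrac\gamma2+\hat H(Y_i\mid Y_{i-1},Y_{p(i)})=-\hat\Delta_{ij}-\tfrac\gamma2 .
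\]
So if $\hat\Delta_{ij}\le\frac12\Delta_{ij}-\gamma$, the event in \eqref{eq:tail} occurs for some predictor. A union bound finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:mem}
Assume \eqref{eq:markov}, and let $0<\gamma\le\min\{1,\theta_m/2\}$ and $M=\lceil3m/\gamma\rceil$. For every labeling,
\begin{equation}\label{eq:error}
P_e(\Phim)\le\left(\frac{\tau(\tau-1)}{\ell}\right)^{k}+E_m,\qquad
E_m=k\ell^2M^{m^3}\exp\left(-\frac{n\gamma}{6\ln M}\right).
\end{equation}
In particular, let $\ell>\tau^2$, $k=\lceil\ln(1/\epsilon)/\ln(\ell/\tau^2)\rceil$ and $\gamma=c_1n^{-\alpha}$, where $c_1>0$ and $0<\alpha<1/2$. There is a constant $C$ such that $P_e(\Phim)\le2\epsilon$ whenever
\begin{equation}\label{eq:cost}
n\ge C\max\left\{L^{1/(1-2\alpha)},\ \theta^{-1/\alpha}\right\}
\end{equation}
with $\theta=\theta_m$. Thus the decoder is asymptotically consistent for fixed $\ell$ and $\theta_m>0$.
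\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:key}, outside an event of probability at most $E_m$, we have $\hat\Delta_{ij}>\frac12\Delta_{ij}-\gamma$ for all $j<i$ in all passes. Then $\hat\Delta_{ij}>-\gamma$ for every $j$, so $p(i)$ meets the test in step~3. Also $\hat\Delta_{ij}>\theta_m-\gamma\ge\gamma$ for $j>p(i)$, so no later position meets it. Hence $\eta_i=p(i)$ throughout. By Lemma~\ref{lem:order}, every $P_r\succeq P^*$, so the output is wrong only if all $k$ independent orders give $P\ne P^*$ in that lemma. This proves \eqref{eq:error}.

The stated $k$ is $O(L)$ and makes the first term of \eqref{eq:error} at most $\epsilon$. Condition \eqref{eq:cost} gives $n\ge C$ and
\begin{equation}\label{eq:gamma}
\gamma\le c_1C^{-\alpha}\min\{1,\theta\},\qquad n\gamma^2\ge c_1^2C^{1-2\alpha}L .
\end{equation}
Since $\ln M=O(\ln n)$, for large $C$ we get $\gamma\le\min\{1,\theta/2\}$ and $E_m\le k\ell^2e^{-n\gamma^2}\le\epsilon/2$.
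\end{IEEEproof}

In \cite[Theorem 6]{RV2016}, $L$ carries the exponents $1/(1-2\alpha-\beta)$, with $\beta>0$, and $1/(1-4\alpha)$. Each of them, when positive, exceeds $1/(1-2\alpha)$, so the condition there implies \eqref{eq:cost}. Passes beyond the stated $k$ can be discarded. A better threshold gives a better rate from the same bound.

\begin{corollary}\label{cor:mem}
With $\ell>\tau^2$ and $k$ as above, a universal choice of $\gamma$ achieves $P_e(\Phim)\le2\epsilon$ with
\[
n=O\left(\frac{L}{\theta_m}\,\ln^2\Big(2+\frac1{\theta_m}\Big)\right).
\]
For fixed $\epsilon$ and $\theta_m$, the cost is $O(\log\ell)$.
\end{corollary}
\begin{IEEEproof}
Take the smallest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $E_m\le\epsilon$. It depends only on $n,\ell,\epsilon,\tau$. For $n$ of the stated order, the largest member of this set not exceeding $\theta_m/2$ has $E_m\le\epsilon$. So $\gamma\le\theta_m/2$ and \eqref{eq:error} applies. For fixed $\epsilon$, $k$ is bounded.
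\end{IEEEproof}

\section{Unified Worker Model}

\subsection{Clustering Algorithm}

Define a universal decoder $\Phis$ as follows. Run $\Phit$ on the first pass. If its output has $\tau$ blocks, return it. Otherwise return the output of $\Phim$.

\begin{theorem}\label{thm:unified}
Assume \eqref{eq:markov} and \eqref{eq:marginal}. Take $\ell,k,\gamma$ as in the second part of Theorem~\ref{thm:mem}, and let \eqref{eq:cost} hold with $\theta=\theta_m+\theta_d$ and $C$ large enough.
\begin{enumerate}
\item For every labeling, $P_e(\Phim)\le2\epsilon$ if $\theta_m\ge\theta_d$, and $P_e(\Phit)\le2\epsilon$ otherwise.
\item $P_e(\Phis)\le2\epsilon$ for every labeling in which all $\tau$ classes occur. If $\theta_m\ge\theta_d$, this holds for every labeling.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:gamma}, for large $C$ the larger quality exceeds $2\gamma$ and $E_d+E_m\le\epsilon$. Lemma~\ref{lem:temp} and \eqref{eq:error} give the first claim. For the second, exclude the event in Lemma~\ref{lem:temp}. Then $\Phit$ splits no class, so an output with $\tau$ blocks is correct. If $\theta_d>2\gamma$ and all classes occur, the output does have $\tau$ blocks. If $\theta_m>2\gamma$, the fallback obeys \eqref{eq:error}.
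\end{IEEEproof}

Choosing $\gamma$ as in Corollary~\ref{cor:mem}, with $E_d+E_m$ in place of $E_m$, gives the same conclusions with $n=O(L/(\theta_m+\theta_d)^2)$.

The first claim is the sample complexity bound of \cite[Theorem 8]{RV2016}, for every pool and prior, given one bit of knowledge about the pool. If $\theta_m$ is read as printed in \cite{RV2016}, that bit is not needed: then $\theta_m+\theta_d\le\theta_d$, and $\Phit$ alone attains the bound by Lemma~\ref{lem:temp} and \eqref{eq:gamma}. Under Definition~\ref{def:mem}, the Appendix shows that no single decoder attains it for all pools and priors.

\subsection{Lower Bound on Sample Complexity}

The following bound serves all three worker models. The scheme may know the channel, and may choose each worker's order randomly and adaptively.

\begin{theorem}\label{thm:conv}
Suppose that any two of the conditional distributions in \eqref{eq:markov} for classes $1$ and $2$, including the laws of $Y_1$, are pointwise within a factor $R$ of each other. If the labels are independent and uniform on $\{1,2\}$, every scheme of cost $N$ satisfies
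\begin{equation}\label{eq:conv}
\ell\,(1-P_e)^2\le P_e\,\exp\left(N(R^3-1)^2\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
For a labeling $x\in\{1,2\}^\ell$, let $x^a$ be obtained by changing the label of object $a$. In any order, this alters $(p(i),t_i)$ at no more than three positions: that of $a$, and the next position of each class. So one worker's likelihood ratio $\Lambda$ of $x^a$ to $x$ lies in $[R^{-3},R^3]$, and under $x$,
\[
\E\Lambda^2=1+\E(\Lambda-1)^2\le\exp\left((R^3-1)^2\right).
\]
This holds conditionally on earlier responses and on the scheme's random choices. The likelihood ratio of the whole record therefore has second moment at most $B=\exp(N(R^3-1)^2)$.

Let $A_x$ be the event that the output is the partition defined by $x$. By Cauchy--Schwarz, $\Pr_{x^a}[A_{x^a}]^2\le B\Pr_x[A_{x^a}]$. Since $\ell\ge3$, the labelings $x,x^1,\dots,x^\ell$ define distinct partitions, so
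\[
\sum_{a=1}^{\ell}\Pr\nolimits_{x^a}[A_{x^a}]^2\le B\left(1-\Pr\nolimits_x[A_x]\right).
\]
Average over $x$. Each $x^a$ is uniform, so each term on the left has mean at least $(1-P_e)^2$.
\end{IEEEproof}

Thus every fixed pool with $R<\infty$ requires cost $\Omega(\log\ell)$. To obtain the dependence on the qualities, consider \emph{copying pools}. Responses lie in $\{1,2\}$, and $Q_t(1)=q_t$. If $p(i)<i-1$, the worker repeats $Y_{p(i)}$ with probability $\lambda_{t_i}$. In all other cases she draws $Y_i$ afresh from $Q_{t_i}$.

Both \eqref{eq:markov} and \eqref{eq:marginal} hold, and the responses to different classes are independent. So $\Delta_{ij}=I(Y_i;Y_{p(i)})$ for $p(i)<j<i$. With $t=t_i$, the law of $(Y_i,Y_{p(i)})$ is at distance $2\lambda_tq_t(1-q_t)$ from the product of its marginals. If all $q_t\in[\frac14,\frac34]$, Pinsker's inequality $D\ge2\delta^2$ gives
\begin{equation}\label{eq:copy}
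\theta_m\ge\tfrac18\min_t\lambda_t^2 .
\end{equation}

\begin{corollary}\label{cor:conv}
Let $0\le d\le1/(4\tau)$ and $0\le\mu\le1/256$, not both zero, and let $\epsilon\le1/4$. There is a pool with $\theta_d\ge d$ and $\theta_m\ge\mu$ on which achieving $P_e\le\epsilon$ for all priors requires cost
\[
N=\Omega\left(\frac{L}{\mu+d^2}\right).
\]
For $\mu=0$, the pool consists of temporary workers.
\end{corollary}
\begin{IEEEproof}
Take the copying pool with $q_t=\frac12+(t-1)d$ and $\lambda_t=4\sqrt\mu$. It has $\theta_d=d$, and $\theta_m\ge\mu$ by \eqref{eq:copy}. For classes $1$ and $2$, the conditional probabilities of both responses lie between $(1-\rho)/2$ and $(1+\rho)/2$, where $\rho=4\sqrt\mu+2d\le\frac12$. So we may take $R=(1+\rho)/(1-\rho)$, and $(R^3-1)^2=O(\mu+d^2)$. By \eqref{eq:conv}, $N(R^3-1)^2\ge L-\ln(16/9)\ge L/2$.
\end{IEEEproof}

\section{Conclusion}

A small positive moment of a likelihood ratio shows that the decoder of Raman and Varshney finds every parent. A second moment shows that no scheme can do much better. For fixed error probability and small $\theta_m$, Corollaries~\ref{cor:mem} and~\ref{cor:conv} determine the cost of clustering with memory to be $(\log\ell)/\theta_m$, up to a factor $O(\log^2(1/\theta_m))$. In the unified model either quality suffices, but when classes may be absent, the responses need not reveal which one to rely on.

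\appendices

\section{Necessity of a Proviso in the Unified Model}

\begin{proposition}
Let $\tau=3$ and $\ell\ge3$. There are a prior and two pools in the unified model, each with $\theta_m+\theta_d\ge1/32$, such that every scheme, whatever its cost, has $P_e>1/45$ on one of the pools.
\end{proposition}
\begin{IEEEproof}
Take the copying pools
\[
\text{A}:\ q=(\tfrac14,\tfrac34,\tfrac12),\ \lambda=(\tfrac12,0,0);\qquad
\text{B}:\ q=(\tfrac14,\tfrac34,\tfrac34),\ \lambda=(\tfrac12,\tfrac12,\tfrac12).
\]
Pool A has $\theta_d=1/4$, and pool B has $\theta_m\ge1/32$ by \eqref{eq:copy}. Fix objects $a<b$ and give all other objects label $1$. Label $(a,b)$ by $(2,2)$ under A and by $(2,3)$ under B.

In every order, the responses have the same law in the two cases. Class $1$ behaves identically, and $a$ and $b$ receive fresh draws with $q=3/4$. The correct partitions differ, so the two conditional error probabilities sum to at least one.

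Under the prior $(1-2/\ell,1/\ell,1/\ell)$, each of these labelings has probability $\ell^{-2}(1-2/\ell)^{\ell-2}\ge(e\ell)^{-2}$. Summing over $a<b$, the error probabilities on A and B add up to at least $\binom\ell2(e\ell)^{-2}\ge1/(3e^2)>2/45$.
\end{IEEEproof}

The proof of \cite[Theorem 8]{RV2016} assumes that $\Phim$ never splits a class, which can fail when $\theta_m$ is below the threshold. Theorem~\ref{thm:unified} uses this property for $\Phit$ instead, where it holds for every value of $\theta_d$.

\begin{thebibliography}{11}

\bibitem{RV2016}
R.~K. Raman and L.~R. Varshney, ``Universal clustering via crowdsourcing,'' arXiv:1610.02276, Oct. 2016.

\bibitem{RV2017}
R.~K. Raman and L.~R. Varshney, ``Budget-optimal clustering via crowdsourcing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

\bibitem{BGPV2021}
A.~Bhattacharyya, S.~Gayen, E.~Price, and N.~V. Vinodchandran, ``Near-optimal learning of tree-structured distributions by Chow-Liu,'' in \emph{Proc. 53rd Annu. ACM Symp. Theory Comput.}, 2021, arXiv:2011.04144.

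\bibitem{SST2025}
J.~Seyfried, S.~Sen, and M.~Tomamichel, ``Testing (conditional) mutual information,'' arXiv:2506.03894, Jun. 2025.

\bibitem{BC1991}
A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~4, pp. 1034--1054, 1991.

\bibitem{Zhang2006}
T.~Zhang, ``From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, no.~5, pp. 2180--2210, 2006.

\bibitem{GM2020}
P.~D. Gr\"unwald and N.~A. Mehta, ``Fast rates for general unbounded loss functions: From ERM to generalized Bayes,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020, arXiv:1605.00252.

\bibitem{BM1998}
L.~Birg\'e and P.~Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol.~4, no.~3, pp. 329--375, 1998.

\bibitem{Yu1997}
B.~Yu, ``Assouad, Fano, and Le Cam,'' in \emph{Festschrift for Lucien Le Cam}. New York: Springer, 1997, pp. 423--435.

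\bibitem{GMS2020}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz, ``Fano's inequality for random variables,'' \emph{Statist. Sci.}, vol.~35, no.~2, 2020, arXiv:1702.05985.

\bibitem{Hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
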